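\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fa}{\mathbf{a}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{The Trade-off between Throughput, Buffer Size and Feedback Rate in Coded Line Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite buffers keep a line network below its min-cut rate, and acknowledgments recover part of the loss. In this paper, we determine how much feedback this takes. We consider a fixed number $h\ge2$ of identical links from a class that includes packet erasure channels and all binary-input discrete memoryless channels of capacity strictly between $0$ and $1$. Each relay stores $B$ bits and may code arbitrarily. Each link has noiseless, instantaneous feedback of entropy rate at most $f$. For $f=\lambda(\log B)/B$ with $\lambda>0$, we prove that the gap to the min-cut is $B^{-\min\{1,\,1/2+\lambda/H_W\}+o(1)}$. Here $H_W$ is the entropy of the capacity-achieving output distribution, with equivalent outputs merged. We also prove that the smallest buffer that attains a gap $\delta\to0$ is $(1+o(1))\frac{H_W}{2f}\log\frac{f}{\delta^2}$ whenever $\delta^2\ll f\ll\delta$. The converse holds for all coding and feedback strategies. It is matched by a block-by-block scheme with one acknowledgment per block.
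\end{abstract}

\section{Introduction}\label{sec:intro}

An intermediate node of a network has two ways to cope with the fluctuations of a noisy link. It can absorb them in its buffer, or it can report them to the previous node. Memory and reverse-link capacity are both scarce, so a designer needs to know how much of one can be exchanged for the other.

Finite-buffer line networks have mostly been studied with either perfect feedback or none. For erasure links with perfect feedback, the capacity is given by the stationary distribution of a Markov chain \cite{VTF}. In a packet-level model, where coding coefficients are not charged for, random linear coding attains the same rate without feedback \cite{Lun,VTF}. For general channels without feedback, relays that process blocks or batches are analyzed in \cite{NFT,Yang}. The upper bounds there apply to those classes of codes, and \cite{Yang} notes that the min-cut is the best known bound for general strategies. Uses of feedback in coded networks are discussed in \cite{FLMP}. On a single link, stop feedback removes the square-root backoff from capacity \cite{PPV}, and versions with few decoding times or bursts of feedback appear in \cite{Kim,YKE,CYK}. These single-link results constrain the decoding time rather than the memory of a relay.

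This work is motivated by the block-based scheme of Torabkhani, Vellambi and Fekri \cite{TVF}. It sends one acknowledgment for each coded block, in order to reduce feedback while keeping every block decodable. Its throughput and latency are estimated in \cite{TVF} by an iterative approximation. That scheme raises a basic question: is an acknowledgment per block necessary, or could a better code do as well with much less feedback?

We answer this question for a fixed number of identical links of the \emph{regular} class defined in Section~\ref{sec:model}, when every stored and transmitted bit is counted. With $B$ bits of memory and feedback rate $f$ at least a large constant times $1/B$, the gap to the min-cut is
\begin{equation}\label{eq:law}
B^{o(1)}\max\big\{B^{-1/2}\,2^{-fB/H_W},\ B^{-1}\big\}.
\end{equation}
The reason is as follows. Channel outputs that cannot yet be decoded must be stored at $H_W$ bits each, so the relay has to decode once every $B/H_W$ epochs. The instant at which decoding becomes possible fluctuates by about $\sqrt B$ epochs, and each bit of feedback halves the resulting waste. The main task is to prove that no strategy escapes this accounting, including strategies that use no blocks and never decode explicitly.

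Section~\ref{sec:model} defines the model and states the theorem. Section~\ref{sec:states} derives the identities that any code must satisfy, and Section~\ref{sec:converse} turns them into the converse. Section~\ref{sec:scheme} constructs the matching scheme and computes its parameters. Section~\ref{sec:results} gives the feedback threshold and the buffer-sizing formula.

\section{Problem Statement and Network Model}\label{sec:model}

The network has nodes $v_0,\ldots,v_h$, where $h\ge2$. Link $i$ goes from $v_{i-1}$ to $v_i$. The links are independent copies of a discrete memoryless channel $W$ with finite alphabets and capacity $C>0$. Logarithms are to base $2$.

The source $v_0$ holds a uniform message $M$. The source and the destination $v_h$ have unlimited memory. Every other node has at most $2^B$ states and starts in a fixed state. Epoch $t$ has two steps.
\begin{itemize}
\item[1.] Each node $v_{i-1}$ sends a symbol $X_i(t)$ determined by its state, and $v_i$ receives $Y_i(t)$.
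\item[2.] For $i=h,\ldots,1$, node $v_i$ computes a feedback symbol $F_i(t)$ and its new state from its old state, $Y_i(t)$ and, if $i<h$, $F_{i+1}(t)$. The symbol $F_i(t)$ lies in a finite alphabet and reaches $v_{i-1}$ at once and without error.
\end{itemize}
All maps are deterministic and may depend on $i$ and $t$. Their complexity is not restricted.

A code of length $N$ has \emph{feedback rate} at most $f$ if
\[
H\big(F_i(1),\ldots,F_i(N)\big)\le fN\quad\text{for every }i.
\]
Silence is a feedback symbol, so the timing of an acknowledgment is charged for. Let $C_h(B,f)$ be the supremum of the rates achievable by such codes with vanishing average error probability as $N\to\infty$. We study the gap
\[
G=G_h(B,f)\triangleq C-C_h(B,f).
\]

Let $Q$ be the capacity-achieving output distribution. It is positive once unreachable outputs are deleted. We call $W$ \emph{regular} if
\begin{itemize}
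\item[(R1)] some output $y_0$ has $\alpha\triangleq\min_xW(y_0|x)>0$, and
\item[(R2)] exactly one input distribution $P$ satisfies $PW=Q$.
\end{itemize}
Condition (R2) holds whenever the rows of $W$ are linearly independent. Hence, every binary-input channel with $0<C<1$ is regular. So is the \emph{erasure channel} that loses an $\ell$-bit packet with probability $\ve\in(0,1)$. We assume throughout that $W$ is regular.

Let $R(x|y)=P(x)W(y|x)/Q(y)$. Two outputs are \emph{equivalent} if they have the same $R(\cdot|y)$, and $\ol y$ denotes the class of $y$. Define
\[
H_W\triangleq H(\ol Y),\qquad Y\sim Q.
\]
Since $\ol Y$ is a sufficient statistic for an input drawn from $P$, we have $H_W\ge C$.

\begin{thm}\label{thm:main}
Fix a regular channel $W$, an integer $h\ge2$ and $\eta\in(0,1)$. There is a constant $c>0$ such that the following hold for all $B\ge c$.
\begin{itemize}
\item[(a)] For every $f\ge0$,
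\[
G\ge\frac1c\left(\frac{2^{-(1+\eta)fB/H_W}}{\sqrt B}+\frac1B\right).
\]
\item[(b)] For every $f\ge c/B$,
\[
G\le c\left(\frac{2^{-(1-\eta)fB/H_W}}{\sqrt B}+\frac{\rho}{B}\right),
\]
where $\rho=1$ for erasure channels and $\rho=\log B$ otherwise.
\end{itemize}
\end{thm}

We use the following notation. Let $\imath(x,y)=\log\frac{W(y|x)}{Q(y)}$. Its mean and variance under $W(\cdot|x)$ are $D(x)$ and $V(x)$. Recall that $D(x)\le C$, with equality on the support of $P$. The $\ell_1$ norm is $\|\cdot\|$, and $x^+=\max\{x,0\}$. Constants, including those in $O(\cdot)$, do not depend on $B$, $f$ or the code. We will often use the fact that $\E2^\xi\le1$ implies $\E\xi\le0$ and $\E\xi^+\le1/\ln2<3/2$.

\section{Exact Analysis and Network States}\label{sec:states}

The converse looks only at the first relay. Realize each use of a link as an independent random map from inputs to outputs, and let $\omega$ collect the maps of links $3,\ldots,h$. Write $Z^t=(Y_2(1),\ldots,Y_2(t))$, and let $S(t)$ be the state of $v_1$ after epoch $t$. Everything that $v_2,\ldots,v_h$ do up to epoch $t$ is a function of $(\omega,Z^t)$.

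Take any $\delta>G$. By Fano's inequality, there are arbitrarily long codes of feedback rate at most $f$ with
\begin{equation}\label{eq:fano}
I(M;Z^N|\omega)\ge N(C-\delta).
\end{equation}
By appending idle epochs, we may take $N$ to be a multiple of any fixed integer. We first establish the part of the loss that no amount of feedback removes. For erasure links, it is the familiar loss of a finite queue \cite{Lun,VTF}.

\begin{lem}\label{lem:floor}
There is a constant $c_1>0$ such that $G\ge c_1/B$ for all large $B$ and all $f$.
\end{lem}
\begin{IEEEproof}
We may assume $G<\delta\le2/B$. Put
\begin{align*}
a_1(t)&=\log\Pr(M\,|\,\omega,Z^t,S(t)),\\
a_2(t)&=\log\Pr(M\,|\,\omega,Z^t).
\end{align*}
For $s<t$, let $b_i=\sum_{u=s+1}^t\imath(X_i(u),Y_i(u))$. Each of the four variables
\begin{gather*}
a_2(t)-a_1(t),\qquad a_1(s)-a_2(s)-B,\\
a_i(t)-a_i(s)-b_i\quad(i=1,2)
\end{gather*}
satisfies $\E2^\xi\le1$. For the first, this follows by summing over $M$. For the second, use $a_1(s)-a_2(s)\le-\log\Pr(S(s)|\omega,Z^s)$. For the last two, weighting by $2^{-b_i}$ gives a measure dominated by the law in which the outputs of link $i$ in $(s,t]$ are drawn independently from $Q$. Under that law, the conditioning variables of $a_i(t)$ are independent of $M$ given those of $a_i(s)$. Summing over $M$ again gives the bound.

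Let $z_i=b_i-\sum_uD(X_i(u))$, $z=z_1-z_2$ and $T=t-s$. Since $b_i\le CT+z_i$ and $\E z_i=0$, we get
\begin{align}
\E[a_2(t)-a_2(s)]&\le\E\min\{b_1,b_2\}+B+6\nonumber\\
&\le CT-\tfrac12\E|z|+B+6.\label{eq:floor}
\end{align}
The variable $z$ is a sum of bounded martingale differences. Thus $\E z^4=O(T^2)$ and $\E z^2\ge\sum_u\E V(X_2(u))$. H\"older's inequality gives $\E|z|\ge(\E z^2)^{3/2}/(\E z^4)^{1/2}$.

By (\ref{eq:fano}) and concavity, the time-averaged law of $X_2(u)$ has mutual information at least $C-\delta$ across $W$. By (R2), this law tends to $P$ as $B\to\infty$. Moreover, $\sum_xP(x)V(x)>0$. Otherwise $\imath(x,y_0)=C$ on the support of $P$, which contradicts $\sum_xP(x)2^{\imath(x,y_0)}=1$.

Now average (\ref{eq:floor}) over the $N/T$ consecutive intervals of length $T$. By (\ref{eq:fano}) and Jensen's inequality, $\delta T\ge c'\sqrt T-B-6$ for a constant $c'>0$. Take $T=\lceil(3B/c')^2\rceil$ and let $\delta\downarrow G$.
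\end{IEEEproof}

Next, divide time into windows of $n$ epochs. Define the \emph{network state} after epoch $s$ as
\[
\Pi_s=\big(\omega,Z^s,S(s),F_1(1),\ldots,F_1(s)\big).
\]
For the window $(s,s+n]$, write $\Pi=\Pi_s$ and $S=S(s+n)$. Let $X$, $Y$ and $F$ be the input, output and feedback strings of link $1$ in the window. Let $\tilde X$ and $Z$ be the input and output strings of link $2$.

Given $\Pi$, the variables $F$, $S$ and $\tilde X$ are functions of $(Y,Z)$, and $X=x(M,F)$ for a function $x$. Both links act causally, so
\begin{multline}\label{eq:joint}
\Pr(m,y,z|\Pi)=\Pr(m|\Pi)\,W^n\big(y\,|\,x(m,F(y,z))\big)\\
\times W^n\big(z\,|\,\tilde X(y,z)\big),
\end{multline}
and the last factor sums to $1$ over $z$ for every $y$.

For each feedback string $\fa$, let $P_\fa$ be the law obtained by drawing $M$ from $\Pr(\cdot|\Pi)$ and sending $x(M,\fa)$ over $W^n$. This law involves no feedback. Two facts follow from (\ref{eq:joint}):
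\begin{align}
\Pr(m\,|\,\Pi,Y,Z)&=P_F(m|Y),\label{eq:post}\\
\Pr(Y=y,F=\fa\,|\,\Pi)&\le P_\fa(y).\label{eq:dom}
\end{align}
Put $\Lambda=\log(P_F(Y)/Q^n(Y))$, and attach three numbers to the window:
\begin{align*}
d&=nC-I(M;\Pi_{s+n})+I(M;\Pi_s),\\
e&=\E\log\frac{\Pr(Y|M,\Pi,Z,F)}{W^n(Y|X)},\qquad\varphi=H(F|\Pi).
\end{align*}
They measure the information lost, the noise of link $1$ that leaks out of the relay, and the feedback spent.

\begin{lem}\label{lem:window}
The numbers $d$, $e$ and $\varphi$ are nonnegative. Their averages over the windows are at most $n\delta$, $n(\delta+f)$ and $nf$, respectively. In every window,
\[
I(M;Y|\Pi,Z,F,S)\le d\quad\text{and}\quad\E|\Lambda|\le d+3.
\]
\end{lem}
\begin{IEEEproof}
Summing (\ref{eq:joint}) over $m$ gives $\Pr(y,z|\Pi)=P_F(y)W^n(z|\tilde X)$. Hence $\E2^{-\Lambda}\le1$, and so $\E\Lambda\ge0$. Since $\Pi_{s+n}$ is a function of $(\Pi,Z,F,S)$,
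\begin{align*}
nC-d&\le I(M;Z,F,S|\Pi)\le I(M;Y,Z|\Pi)\\
&=\sum_t\E D(X_t)-\E\Lambda\le nC-\E\Lambda.
\end{align*}
This shows $0\le\E\Lambda\le d$ and gives both inequalities of the lemma. The sum of the numbers $d$ telescopes, and is at most $N\delta$ by (\ref{eq:fano}). The claim about $\varphi$ is the chain rule.

Since $X$ is a function of $(M,\Pi,F)$, the number $e$ is a conditional divergence and is nonnegative. By (\ref{eq:joint}),
\begin{align*}
e&=H(Z,F|M,\Pi)+\E\log W^n(Z|\tilde X)\\
&\le\varphi+H(Z|M,\omega,Z^s)+\E\log W^n(Z|\tilde X).
\end{align*}
Over all windows, the middle terms add up to
\[
H(Z^N|M,\omega)\le-\E\log Q^N(Z^N)-I(M;Z^N|\omega).
\]
So the sum of the numbers $e$ is at most $fN+\sum_u\E D(X_2(u))-N(C-\delta)\le N(f+\delta)$.
\end{IEEEproof}

\section{A Framework for the Converse: Redundant Outputs}\label{sec:converse}

We need a notion of decodability that makes sense for an arbitrary code. Let $X$ be a random input string of length $n$ with any law, and let $Y$ be its output over $W^n$, without feedback. For an output string $y$, let $q_t$ be the law of $Y_t$ given that all the other coordinates agree with $y$. We call $y$ \emph{$\gamma$-redundant} if $\|q_t-Q\|>\gamma$ for more than $\gamma n$ values of $t$.

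We prove two opposing statements. Without feedback, an output is rarely redundant unless rate is being wasted (Lemma~\ref{lem:thin}). Yet a relay near capacity needs a redundant output in nearly every window that is longer than $B/H_W$ (Lemma~\ref{lem:store}). Feedback has to reconcile the two.

The proof of the first statement degrades one output at a time. This idea comes from the area theorems for extrinsic information \cite{AKB,MMRU}. Here it is localized to a range of likelihood ratios.

\begin{lem}\label{lem:thin}
Let $r(y)=\Pr(Y=y)/Q^n(y)$. There is a constant $c_2$, depending only on $W$, such that for all $\gamma\in(0,1]$ and $\Delta\ge1$,
\[
\Pr\big(Y\text{ is $\gamma$-redundant},\ |\log r(Y)|\le\Delta\big)\le\frac{c_2\Delta}{\gamma^3\sqrt n}.
\]
\end{lem}
\begin{IEEEproof}
Define a convex function $\psi$ on $[0,\infty)$ by $\psi(0)=\psi'(0)=0$, with $\psi''(s)=1/s$ on $[2^{-\Delta-2},2^{\Delta+2}]$ and $\psi''=0$ elsewhere. Let
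\[
g(u)=u\psi'(u)-\psi(u)=\int_0^us\,\psi''(s)\,ds.
\]
Then $0\le\psi'\le6\Delta$ and $0\le g(u)\le\min\{u,2^{\Delta+2}\}$. Put
\begin{align}
\beta(u,w)&=\int_w^u(u-s)\psi''(s)\,ds\nonumber\\
&=u[\psi'(u)-\psi'(w)]-[g(u)-g(w)],\label{eq:breg}
\end{align}
which is nonnegative. Let $y^{t\to b}$ be $y$ with its $t$-th letter replaced by $b$, and let $\E_Q$ denote expectation under $Y\sim Q^n$. We bound
\[
\Gamma=\sum_{t=1}^n\E_Q\,\beta\big(r(Y),r(Y^{t\to y_0})\big)
\]
from both sides.

\emph{Upper bound.} For every function $\phi$,
\[
\E\,\phi(Y^{t\to y_0})=\E\Big[\phi(Y)\frac{\one\{Y_t=y_0\}}{W(y_0|X_t)}\Big].
\]
The same holds under $\E_Q$ with $Q(y_0)$ in the denominator. Therefore, (\ref{eq:breg}) gives
\[
\Gamma=\E[\psi'(r(Y))\,\chi]-\E_Q[g(r(Y))\,\chi'],
\]
where
\[
\chi=n-\sum_t\frac{\one\{Y_t=y_0\}}{W(y_0|X_t)},\quad
\chi'=n-\sum_t\frac{\one\{Y_t=y_0\}}{Q(y_0)}.
\]
Given $X$, the variable $\chi$ is centered with variance at most $n/\alpha$. So the first term is at most $6\Delta\sqrt{n/\alpha}$. Since $\E_Qr(Y)=1$, the second term has absolute value at most
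\[
\kappa+2^{\Delta+2}\,\E_Q(|\chi'|-\kappa)^+
\]
for every $\kappa>0$. Let $\kappa$ be a large constant times $\sqrt{n\Delta}$ and apply Hoeffding's inequality. We obtain $\Gamma=O(\Delta\sqrt n)$.

\emph{Lower bound.} Put $\epsilon=\gamma/4$. Suppose that $\psi''(s)=1/s$ on $[w/2,2w]$ and that $|u-w|>\epsilon w$. Integrating only over the interval of length $\epsilon w$ next to $w$ gives
\begin{equation}\label{eq:curv}
\min\{\beta(u,w),\beta(w,u)\}\ge\epsilon^2w/4.
\end{equation}
Consider a pair $(y,t)$ with $|\log r(y)|\le\Delta$ and $\|q_t-Q\|>\gamma$. Write $v=r(y)$ and $r_b=r(y^{t\to b})$. If $|r_{y_0}-v|>\epsilon v$, then $\beta(v,r_{y_0})\ge\epsilon^2v/4$ by (\ref{eq:curv}).

Otherwise, $r_{y_0}\in[3v/4,5v/4]$. The ratios $q_t(b)/Q(b)$ are proportional to the numbers $r_b$. If all the $r_b$ were within $\epsilon r_{y_0}$ of $r_{y_0}$, we would have $\|q_t-Q\|\le2\epsilon/(1-\epsilon)<\gamma$. So some $b$ has $\beta(r_b,r_{y_0})\ge\epsilon^2v/8$, again by (\ref{eq:curv}).

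In both cases,
\[
\sum_bQ(b)\,\beta(r_b,r_{y_0})\ge\frac{\gamma^2}{128}\,r(y)\min_bQ(b).
\]
Multiply by $Q^n(y)$ and sum over these pairs $(y,t)$. The left side is at most $\Gamma$. The right side is at least a constant times $\gamma^3n$ times the probability in the lemma.
\end{IEEEproof}

We return to a window of the network code. There, redundancy of $Y$ always refers to the law $P_F$. The next proof uses the single-letter method for source coding with side information \cite{AK} and the double Markov chain argument \cite{CK}. Those tools are made for memoryless sources. The absence of redundancy allows us to apply them to a coded input.

\begin{lem}\label{lem:store}
For every $\theta\in(0,1)$, there is $\gamma\in(0,1]$, depending only on $\theta$ and $W$, with the following property. If $n\ge(1+\theta)B/H_W$ and $d+e+1\le\gamma n$, then $Y$ is $\gamma$-redundant with probability at least $1-\theta$.
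\end{lem}
\begin{IEEEproof}
Suppose not, and take a sequence of counterexamples with $\gamma\to0$. Let $\mathcal N$ be the event that $Y$ is not $\gamma$-redundant. It is determined by $(\Pi,Y,F)$ and has probability at least $\theta$. Primes will denote quantities computed given $\mathcal N$.

By Lemma~\ref{lem:window}, $I(M;Y|\Pi,Z,F,S,\one_{\mathcal N})\le d$. Adding $\one_{\mathcal N}$ to the conditioning increases the divergence $e$ by at most one bit. Hence,
\begin{gather}
I'(M;Y|\Pi,Z,F,S)\le d/\theta=o(n),\label{eq:suff}\\
\E'\log\frac{{\Pr}'(Y|M,\Pi,Z,F)}{W^n(Y|X)}\le\frac{e+1}{\theta}=o(n).\label{eq:leak}
\end{gather}
Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Put
\[
U=(J,\Pi,Z,F,Y_1,\ldots,Y_{J-1}).
\]
Under ${\Pr}'$, let $\mu$ be the law of $(X_J,Y_J)$ given $U$, and let $\hat\mu$ be its law given $(U,S)$. These are random points of a fixed compact simplex. We record three properties.

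\emph{First,} by (\ref{eq:post}), the law of $X_t$ given $(\Pi,Y,Z)$ is $p_t(x)W(Y_t|x)/q_t(Y_t)$. Here $p_t$ is the $P_F$-law of the $t$-th input given the other outputs, and $p_tW=q_t$. Conditioning on $\mathcal N$ does not change this law. By (R2) and compactness, $\|q_t-Q\|\le\gamma$ forces $\|p_t-P\|=o(1)$. So on $\mathcal N$, the law is within $o(1)$ of $R(\cdot|Y_t)$ for all but $\gamma n$ values of $t$. Since $(U,S,Y_J)$ is a function of $(J,\Pi,Y,Z)$, Jensen's inequality gives
\begin{equation}\label{eq:back}
\E'\sum_{x,y}|\mu(x,y)-\mu(y)R(x|y)|\to0,
\end{equation}
and the same holds for $\hat\mu$.

\emph{Second,} apply the chain rule to (\ref{eq:leak}), and then use the convexity of divergence and Pinsker's inequality. This gives
\begin{equation}\label{eq:forw}
\E'\sum_{x,y}|\mu(x,y)-\mu(x)W(y|x)|\to0.
\end{equation}

\emph{Third,} $X$ is a function of $(M,\Pi,F)$, so the chain rule and (\ref{eq:suff}) give
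\begin{equation}\label{eq:indep}
I'(X_J;Y_J|U,S)\to0.
\end{equation}

Suppose that a law makes the sums in (\ref{eq:back}) and (\ref{eq:forw}) both zero. Then its $x$-marginal is stationary for the kernel $WR$. Every row of $WR$ dominates $\alpha R(\cdot|y_0)$, so the only stationary law is $P$. By compactness, $\mu$ tends in probability to $P(x)W(y|x)$. Hence $H'(\ol Y_J|U)\to H_W$.

Suppose instead that a product law makes the sum in (\ref{eq:back}) zero. Then all outputs in its support have the same $R(\cdot|y)$, so they form one class. By compactness and (\ref{eq:indep}), $H'(\ol Y_J|U,S)\to0$. Therefore,
\begin{align*}
B&\ge I'(S;Y|\Pi,Z,F)=n\,I'(S;Y_J|U)\\
&\ge n\,I'(S;\ol Y_J|U)=n\,(H_W-o(1)).
\end{align*}
This contradicts $n\ge(1+\theta)B/H_W$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:floor}, it is enough to bound $G$ below by a constant times the first term. We may assume $G\le B^{-1/2}$ and $fB\le H_W\log B$, since otherwise this is immediate. Take $\delta=G+1/B$. Choose $\theta\in(0,1/2)$ with $(1+\theta)^2/(1-2\theta)\le1+\eta$, and put $n=\lceil(1+\theta)B/H_W\rceil$.

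Since $1/(1+\theta)+\theta/4<1$, Lemma~\ref{lem:window} and Markov's inequality give a window with
\[
\varphi\le(1+\theta)nf,\quad d\le\frac{8n\delta}{\theta},\quad e\le\frac{8n(\delta+f)}{\theta}.
\]
For large $B$, Lemma~\ref{lem:store} applies to this window. Put $\Delta=(d+3)/\theta$. Let $\mathcal A$ be the event that $Y$ is $\gamma$-redundant and $|\Lambda|\le\Delta$. Lemmas~\ref{lem:window} and~\ref{lem:store} give $\Pr(\mathcal A)\ge1-2\theta$.

On the other hand, apply Lemma~\ref{lem:thin} to $P_\fa$ and use (\ref{eq:dom}). For every value of $\Pi$ and every $\fa$,
\[
\Pr(F=\fa,\ \mathcal A\,|\,\Pi)\le p\triangleq\min\Big\{1,\frac{c_2\Delta}{\gamma^3\sqrt n}\Big\}.
\]
It follows that
\[
\varphi+1\ge H(F,\one_{\mathcal A}|\Pi)\ge(1-2\theta)\log(1/p).
\]
Thus $d+3\ge c'\sqrt B\,2^{-(1+\eta)fB/H_W}$ for a constant $c'>0$. Finally, $d+3=O(BG+1)=O(BG)$ by Lemma~\ref{lem:floor}.
\end{IEEEproof}

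Note that the proof limits only the memory of $v_1$ and the feedback on link $1$.

\section{A Block-based Scheme and Computation of Its Parameters}\label{sec:scheme}

As in \cite{TVF}, a node transmits a coded block until the block is acknowledged. We use the threshold decoder of \cite{PPV} at equally spaced times, as in \cite{Kim,YKE}.

A further step is needed to reach the constant $H_W$. A sender that keeps the whole block until the acknowledgment occupies memory that the incoming link needs. Our sender transmits the block in chunks, each at a rate slightly \emph{above} capacity, and forgets each chunk at once. It keeps only a short checksum, from which it supplies the missing redundancy at the end. Redundancy shared among several frames is also used, for a different purpose, in inter-frame coding \cite{ZM}.

Put $\zeta=\eta/2$ and
\begin{gather*}
\nu=\lceil B^{2/3}\rceil,\qquad k=\lceil C\nu+B^{0.35}\rceil,\\
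K=\Big\lfloor\frac{(1-\zeta)B}{H_W\nu}\Big\rfloor,\qquad L=\Big\lfloor\frac{\zeta B}{8H_W}\Big\rfloor.
\end{gather*}
A \emph{chunk} has $k$ bits, and a \emph{block} has $K$ chunks. Fix an integer $\sigma$ with $1\le\sigma\le\sqrt B$. A probability is \emph{negligible} if it decays faster than every power of $B$. For now, the nodes share common randomness.

\subsection{One Round on One Link}

A round carries $u=(u_1,\ldots,u_m)$, where $m\in\{K-1,K\}$. The following objects are drawn independently for each round.
\begin{itemize}
\item For each position $j$ and each value of $u_j$, a codeword of length $\nu$ and a uniform string of $\lceil B^{0.7}\rceil$ bits. The \emph{checksum} of $u$ is the XOR of its $m$ strings.
\item For each value of the checksum, a \emph{tail} codeword.
\end{itemize}
All code symbols are i.i.d.\ with law $P$. The sender transmits the $m$ chunk codewords, and then the tail codeword until it is acknowledged.

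The receiver stores the classes of the outputs. When a chunk ends, its $\nu$ classes are compressed to $\lceil\nu H_W+B^{0.35}\rceil$ bits by indexing the most likely strings. If the string has no index, the receiver \emph{gives up}. Averaged over the code, the outputs are i.i.d.\ with law $Q$. So giving up has negligible probability, by Hoeffding's inequality.

The \emph{score} $A_t(u')$ of a candidate $u'$ is the sum of $\imath(x,y)$ over the first $t$ epochs, with the inputs that $u'$ would produce. It depends on the outputs only through their classes. The \emph{check times} are the multiples of $\sigma$ within $B^{0.6}$ of $t_m=mk/C$. Since $t_m-m\nu=\Theta(B^{1/3+0.35})$, they all lie in the first $O(B^{0.69})$ epochs of the tail.

The receiver acknowledges at the first check time at which some candidate has score at least $mk+3\log B$. On an erasure channel, it instead waits until exactly one candidate has score at least $mk$. It outputs that candidate. If it has given up, or if its condition is never met, it acknowledges at the last check time and outputs zeros.

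Let $\tau$ be the length of the round. By symmetry, its law depends on $m$ but not on $u$.

\begin{lem}\label{lem:round}
A round is decoded wrongly with probability $O(B^{-3})$. Moreover,
\begin{gather*}
\E\tau\le t_m+O(\sigma+\rho),\qquad\E(\tau-t_m)^2=O(B),\\
H(\tau)\le\log(\sqrt B/\sigma)+c_3
\end{gather*}
for a constant $c_3$. These bounds are uniform in $\sigma$.
\end{lem}
\begin{IEEEproof}
The true score $A_t(u)$ is a random walk with bounded steps of mean $C$. Except with negligible probability, each true chunk contributes at most $k-\log K$ to it.

Let $\xi$ be the maximum of $(A_t(u')-mk)^+$ over the check times and all $u'\ne u$. We claim that, for $x>0$,
\begin{equation}\label{eq:false}
\Pr(\xi\ge x)\le3\cdot2^{-x}+\text{negligible},
\end{equation}
uniformly in $x$. Let $u'$ differ from $u$ in exactly $j$ chunks. On the event above, $u'$ can reach $mk+x$ only if these chunks and the tail contribute at least $jk+x+(m-j)\log K$.

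Suppose that the two checksums differ. Then the code symbols in question are independent of the outputs. Since $\sum_bP(b)2^{\imath(b,y)}=1$ for every $y$, the exponential (to base $2$) of their contribution is a nonnegative martingale of mean one. The probability of reaching the required level is therefore at most $2^{-jk-x}K^{-(m-j)}$. There are at most $\binom mj2^{jk}$ such candidates, so the total is at most $2^{-x}(1+1/K)^m\le3\cdot2^{-x}$.

The checksums agree with probability at most $2^{-B^{0.7}}$, independently of the chunk codewords and their outputs. The tail contributes $O(B^{0.69})$ in any case. So the same count bounds the total for these candidates by $3\cdot2^{O(B^{0.69})-B^{0.7}}$. This proves (\ref{eq:false}). As $\xi=O(B)$ always, it also gives $\E\xi=O(1)$.

Except with negligible probability, the receiver does not give up, and the true score is below $mk$ at the first check time and above $mk+3\log B$ at the last. Call this the typical event. On an erasure channel, every candidate has score $A_t(u)$ or $-\infty$. So there, the receiver stops at any check time with $A_t(u)>mk+\xi$.

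On the typical event, if $\xi<3\log B$, either rule decodes correctly. In that case $A_\tau(u)\ge mk$, while the true score at the previous check time is below $mk+3\log B$. Hence,
\[
|\tau-t_m|\le\sigma+\frac{3\log B+\max_{t\le2t_m}|A_t(u)-Ct|}{C}.
\]
Now (\ref{eq:false}) gives the error bound, and Doob's inequality gives the second moment. The integer $\tau/\sigma$ thus has variance $O(B/\sigma^2)$, which gives the entropy bound.

For the mean, look again at the previous check time, if there is one. On the typical event, $A_\tau(u)\le mk+3\log B+O(\sigma)$. On an erasure channel, $A_\tau(u)\le mk+\xi+O(\sigma)$. Reveal the code symbols one epoch at a time. Then $\tau$ is a bounded stopping time, and Wald's identity gives $C\,\E\tau=\E A_\tau(u)\le mk+O(\sigma+\rho)$.
\end{IEEEproof}

\subsection{Scheduling and Buffer Occupancy}

Let $n=\lceil\E\tau\rceil$, computed for $m=K$. Then
\[
n=t_K+o(B)=(1-\zeta)B/H_W+o(B),
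\]
and $n\ge K\nu$. On link $i$, the round for block $j=0,1,\ldots$ starts at time $s_i+jn+w_j$, where $s_i=(i-1)(n+2L)$. The \emph{lateness} $w_j$ is specific to the link and is known at both its ends. It evolves as
\[
w_0=0,\qquad w_{j+1}=(w_j+\tau_j-n)^+,
\]
where $\tau_j$ is the length of round $j$. If $w_j\le L$, the round carries all $K$ chunks. Otherwise the round is \emph{short}: the last chunk is dropped, and the receiver replaces it by zeros.

\begin{lem}\label{lem:sched}
For large $B$, every block reaches each relay before its round on the next link starts, and every relay uses at most $B$ bits. On each link, the expected number of short rounds among the first $B$ is $O(B/k)$.
\end{lem}
\begin{IEEEproof}
A full round has $\tau_j-n\le2B^{0.6}$, and a short round has $\tau_j-n\le-k/(2C)$. So $w_j\le2L$ always. Round $j$ on link $i$ therefore ends by time $s_i+(j+1)n+2L=s_{i+1}+jn$. This is the first claim.

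By Lemma~\ref{lem:round} and the choice of $n$, a full round increases $w_j^2$ by at most $O(B)$ in conditional expectation. A short round decreases it by at least $Lk/(2C)$. Since $w_0=0$, summing over the rounds gives the last claim.

Consider $v_i$ when $x$ epochs of its incoming round $j$ have elapsed. Then $x\le K\nu+o(B)$, and the time is at least $s_i+jn+x$. The stored outputs take $H_Wx+o(B)$ bits. Chunk $l$ of an earlier block $j'$ has been sent or dropped by time $s_i+(j'+1)n+4L+l\nu$. As $4L<n$, only blocks $j-1$ and $j-2$ can have chunks left, and together they have at most $K+(4L-x)/\nu+2$. The checksum and the counters take $o(B)$ bits. Since $C\le H_W$, the total is at most
\begin{multline*}
H_Wx+C(K\nu-x+4L)+o(B)\\
\le H_W(K\nu+4L)+o(B)\le(1-\zeta/2)B+o(B).
\end{multline*}
When the round ends, $x=K\nu+o(B)$, and the outputs are replaced by $Kk\le H_Wx+o(B)$ decoded bits. Nothing is added before the next round starts. So the bound holds at all times.
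\end{IEEEproof}

\subsection{Throughput and Feedback Rate}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Choose
\[
\sigma=\big\lceil\sqrt B\,2^{c_3+1-fn}\big\rceil.
\]
If $fB$ exceeds a suitable constant, then $\sigma\le\sqrt B$. By Lemma~\ref{lem:round}, $H(\tau)\le fn-1$ for both values of $m$.

Run the network in frames of $B$ blocks, and reset all nodes after each frame. A frame lasts $B(n+O(1))$ epochs. Averaged over the common randomness, the frames are uses of a discrete memoryless channel from the source's blocks to the destination's estimates.

Give this channel independent uniform chunks. Apply Fano's inequality separately to the first $K-1$ chunks and to the last chunk of each block. By Lemmas~\ref{lem:round} and~\ref{lem:sched}, the mutual information of a frame is at least
\[
BKk\big(1-O(B^{-3})\big)-2B-k\cdot O(B/k).
\]
An outer code therefore achieves every rate below
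\[
\frac{Kk-O(1)}{n+O(1)}\ge C-O\Big(\frac{\sigma+\rho}{B}\Big),
\]
where we used $n\le Kk/C+O(\sigma+\rho)$. Since $n\ge(1-\eta)B/H_W$ for large $B$, this is the required rate.

It remains to remove the common randomness. The feedback on link $i$ is determined by its round lengths. Let $p_m$ be the law of $\tau$ for a round of $m$ chunks, and let $m_j$ be the number of chunks in round $j$. Put
\[
\mathcal L_i=-\sum_j\log p_{m_j}(\tau_j),
\]
summed over the at most $N/n$ rounds of link $i$. For fixed $B$, the terms are bounded and have conditional mean at most $fn-1$, whatever data are sent. Hence $\E(\mathcal L_i-N(f-1/n))^+=o(N)$ as $N\to\infty$.

By Markov's inequality, we can fix a value of the common randomness for which the error probability is $o(1)$ and $\E\mathcal L_i\le fN$ on all $h$ links. The entropy of the feedback on link $i$ is at most the cross-entropy $\E\mathcal L_i$. So the resulting deterministic code has feedback rate at most $f$.
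\end{IEEEproof}

Without the outer code, the scheme has a hard bound on latency. The estimate of each block reaches the destination within $h(n+2L)\le hB/H_W$ epochs of its first transmission. The expected fraction of wrong bits in a frame is $O(1/B)$.

\section{Results for Feedback and Buffer Sizing}\label{sec:results}

Letting $\eta\to0$ in Theorem~\ref{thm:main} gives (\ref{eq:law}) and locates a threshold for the feedback rate.

\begin{cor}\label{cor:threshold}
Fix a regular $W$, $h\ge2$ and $\lambda>0$, and let $f=\lambda(\log B)/B$. Then
\[
G=B^{-\min\{1,\ 1/2+\lambda/H_W\}+o(1)}.
\]
For erasure links, $G=\Theta(1/B)$ if $\lambda>H_W/2$, whereas $BG$ grows as a power of $B$ if $\lambda<H_W/2$.
\end{cor}

For a binary symmetric channel with crossover probability in $(0,1/2)$, we have $H_W=1$. The threshold is then $f=(\log B)/(2B)$, whatever the noise level. For erasure links,
\[
H_W=(1-\ve)\ell-\ve\log\ve-(1-\ve)\log(1-\ve),
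\]
where the last two terms are the cost of remembering the erasure pattern.

This answers the question raised by \cite{TVF}. The acknowledgment of a block of $\Theta(B)$ bits carries about $\frac12\log B$ bits in its timing. So one acknowledgment for each such block is the right order of feedback, and no code attains a gap $B^{-1+o(1)}$ with feedback of smaller order. There is no conflict with the feedback-free result of \cite{VTF}. Here the packet length $\ell$ is fixed, and any coding header must fit inside the packet.

The theorem also gives the required buffer size with its leading constant.

\begin{cor}\label{cor:size}
Fix a regular $W$ and $h\ge2$. Let $B^*(\delta,f)$ be the least $B$ with $G_h(B,f)\le\delta$. If $\delta\to0$, $f/\delta^2\to\infty$ and $f/\delta\to0$, then
\[
B^*(\delta,f)=(1+o(1))\,\frac{H_W}{2f}\,\log\frac{f}{\delta^2}.
\]
\end{cor}
\begin{IEEEproof}
Put $x=\log(f/\delta^2)$, so that $x\to\infty$ and $\sqrt f=\delta\,2^{x/2}$. For fixed $a>0$, let $B=\lceil aH_Wx/(2f)\rceil$. Then $fB\to\infty$, and
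\[
\frac{2^{-(1\pm\eta)fB/H_W}}{\sqrt B}=\Theta\Big(\frac{\delta}{\sqrt x}\,2^{(1-(1\pm\eta)a)x/2}\Big).
\]
If $a<1$, choose $\eta$ with $(1+\eta)a<1$. Theorem~\ref{thm:main}(a) gives $G/\delta\to\infty$.

If $a>1$, choose $\eta$ with $(1-\eta)a>1$. The first term in Theorem~\ref{thm:main}(b) is $o(\delta)$. The second is $O(f\log(1/\delta)/x)$. This is $o(\delta)$ when $f\le\delta^{3/2}$. When $f>\delta^{3/2}$, we have $x\ge\frac12\log(1/\delta)$, and it is $O(f)=o(\delta)$. Hence $G=o(\delta)$. The claim follows because $G$ is nonincreasing in $B$.
\end{IEEEproof}

Some questions remain open. For links other than erasure channels, the two bounds above the threshold differ by a factor of order $\log B$. The constant in Theorem~\ref{thm:main}(b) depends on $h$. Unequal links and channels that are not regular have not been treated.

\begin{thebibliography}{99}

\bibitem{VTF}
B.~N. Vellambi, N.~Torabkhani, and F.~Fekri, ``Throughput and latency in finite-buffer line networks,'' {\em IEEE Trans. Inf. Theory}, vol.~57, 2011. arXiv:1012.2628.

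\bibitem{Lun}
D.~S. Lun, P.~Pakzad, C.~Fragouli, M.~M\'edard, and R.~Koetter, ``An analysis of finite-memory random linear coding on packet streams,'' in {\em Proc. NetCod}, 2006.

\bibitem{NFT}
U.~Niesen, C.~Fragouli, and D.~Tuninetti, ``On capacity of line networks,'' {\em IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{Yang}
S.~Yang, J.~Wang, Y.~Dong, and Y.~Zhang, ``Capacity scalability of line networks with batched codes,'' arXiv:2105.07669, 2021.

\bibitem{FLMP}
C.~Fragouli, D.~Lun, M.~M\'edard, and P.~Pakzad, ``On feedback for network coding,'' in {\em Proc. CISS}, pp.~248--252, 2007.

\bibitem{PPV}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' {\em IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{Kim}
S.~H. Kim, D.~K. Sung, and T.~Le-Ngoc, ``Variable-length feedback codes under a strict delay constraint,'' {\em IEEE Commun. Lett.}, vol.~19, 2015.

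\bibitem{YKE}
R.~C. Yavas, V.~Kostina, and M.~Effros, ``Variable-length sparse feedback codes for point-to-point, multiple access, and random access channels,'' arXiv:2103.09373.

\bibitem{CYK}
J.~Y. Chen, R.~C. Yavas, and V.~Kostina, ``Variable-length codes with bursty feedback,'' arXiv:2306.13743, 2023.

\bibitem{TVF}
N.~Torabkhani, B.~N. Vellambi, and F.~Fekri, ``Study of throughput and latency in finite-buffer coded networks,'' arXiv:1012.2622, 2010.

\bibitem{AKB}
A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' {\em IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{MMRU}
C.~M\'easson, A.~Montanari, T.~Richardson, and R.~Urbanke, ``The generalized area theorem and some of its consequences,'' {\em IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{AK}
R.~Ahlswede and J.~K\"orner, ``Source coding with side information and a converse for degraded broadcast channels,'' {\em IEEE Trans. Inf. Theory}, vol.~21, 1975.

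\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, {\em Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{ZM}
H.~Zeineddine and M.~M. Mansour, ``Inter-frame coding for broadcast communication,'' {\em IEEE J. Sel. Areas Commun.}, vol.~34, 2016.

\end{thebibliography}
\end{document}
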